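# Generalized Gauss Inequalities for Quadratic Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract** The sharp bound on the probability that an α-unimodal random vector with known first and second moments leaves a polytope containing its mode is known to be the value of a semidefinite program (SDP). We extend this result to regions defined by quadratic inequalities, with α rational. If the region contains the mode and every inequality is linear or centered at the mode, we obtain an exact SDP. If other convex inequalities are also present and α ≥ 1, an explicit SDP with $O(\varepsilon^{-1/3})$ blocks per inequality is sharp within a factor $1+\varepsilon$. If all inequalities are convex, wherever the mode lies, or if the region is star-shaped about the mode, the sharp bound can be computed to accuracy ε in time polynomial in the input length, $\log(1/\varepsilon)$, and the numerator and denominator of α. Two negative results delimit these extensions. For some intersection of two convex quadrics not containing the mode, the bound has no exact semidefinite representation of any size. For unrestricted quadratic inequalities and α ≥ 1, it is NP-hard to approximate.

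## 1 Introduction

A random variable with mean μ and variance $\sigma^2$ satisfies the Chebyshev inequality $\mathbb P(|\xi-\mu|\ge\kappa\sigma)\le1/\kappa^2$. When its distribution is unimodal about μ, the Gauss inequality gives the better estimate

$$\mathbb P(|\xi-\mu|\ge\kappa\sigma)\le\begin{cases}\frac4{9\kappa^2}&\text{if }\kappa>\frac2{\sqrt3},\\ 1-\frac\kappa{\sqrt3}&\text{otherwise.}\end{cases}\tag{1}$$

The multivariate versions of these results ask for the largest probability that $\xi\in\mathbb R^n$ leaves a confidence region Ξ, given its first two moments.

Vandenberghe et al. [20] solved the Chebyshev problem by a single SDP for every region defined by quadratic inequalities. Van Parys, Goulart and Kuhn [18] solved the Gauss problem by a single SDP under two restrictions: Ξ must be a polytope, and it must contain the mode. Later work considered other structural assumptions and risk measures [10, 19] and chance constraints [12], but to our knowledge its exact reformulations under unimodality concern linear inequalities.

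Less is known about curved regions. For one ellipsoid centered at the mode, an inequality appears in [7]. Stellato [16] found the sharp bound when the mean also equals the mode, and Bedin [2] gives a direct proof for star-unimodal distributions and surveys this case. The sum-of-squares method of Popescu [14] applies more widely but yields approximations. We know of no earlier polynomial-time method for the sharp bound over an intersection of ellipsoids. Reduction to [18] is impractical, since approximating a ball within a constant factor takes exponentially many facets.

This paper removes both restrictions of [18] and identifies limits on how far one can go. In particular, the Gauss counterpart of the theorem in [20] is false, even for convex regions.

*Notation:* We write $\mathbb S^n$ for the symmetric matrices of order $n$, ⪰ for the semidefinite order, and $\langle X,Y\rangle=\operatorname{Tr}(XY)$. For $x\in\mathbb R^n$ we put $\hat x=(x^\top,1)^\top$.

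## 2 Generalized Gauss inequalities for quadratic regions

We state the results here and prove them in Sections 4–6. The confidence region is

$$\Xi=\{\xi\in\mathbb R^n: h_i(\xi)<0\ \ \forall i=1,\dots,k\},\qquad h_i(\xi)=\xi^\top A_i\xi+2b_i^\top\xi+c_i.\tag{2}$$

The mode is placed at the origin. When $0\in\Xi$ we may scale the inequalities so that $c_i=-1$. We call $h_i$ *linear* if $A_i=0$, *centered* if $b_i=0$, and *convex* if $A_i\succeq0$. A centered inequality may be indefinite.

**Definition 1 (α-Unimodality [7])** Let $\alpha>0$. A distribution $\mathbb P$ is α-unimodal if $t^\alpha\mathbb P(B/t)$ is non-decreasing in $t>0$ for each Borel set $B$.

The case $\alpha=n$ is star-unimodality. Let $\mathscr P_\alpha(\mu,S)$ consist of the α-unimodal distributions with mean μ and second moment matrix $S$, and put

$$B_\alpha(\mu,S)=\sup_{\mathbb P\in\mathscr P_\alpha(\mu,S)}\mathbb P(\xi\notin\Xi),\qquad \Omega=\begin{pmatrix}\frac{\alpha+2}\alpha S&\frac{\alpha+1}\alpha\mu\\ \frac{\alpha+1}\alpha\mu^\top&1\end{pmatrix}.$$

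We assume throughout that $\Omega\succeq0$, which is equivalent to $\mathscr P_\alpha(\mu,S)\ne\emptyset$ [18, Proposition 1].

**Theorem 1 (Polytopes [18, Theorem 4])** *If all $h_i$ are linear with $c_i=-1$, then $B_\alpha(\mu,S)$ is the maximum of $\sum_i(\lambda_i-\tau_i)$ subject to*

$$M_i=\begin{pmatrix}Z_i&z_i\\z_i^\top&\lambda_i\end{pmatrix}\succeq0,\quad \sum_iM_i\preceq\Omega,\quad b_i^\top z_i\ge0,\quad\tau_i\ge0,\quad\tau_i(2b_i^\top z_i)^\alpha\ge\lambda_i^{\alpha+1}.$$

To extend this program, suppose that $c_i=-1$ for all $i$ and that each $h_i$ is convex or centered. Let $H$ index the linear and the centered inequalities, with $d_i=1$ and $d_i=2$, respectively. Let $E$ index the remaining ones.

For $i\in E$, define a quadratic form and a second-order cone in the variables $(x,s)\in\mathbb R^n\times\mathbb R$ by

$$\tilde h_i(x,s)=x^\top A_ix+2s\,b_i^\top x-s^2,\qquad \mathscr C_i=\{(x,s):\|(A_i+b_ib_i^\top)^{1/2}x\|\le s-b_i^\top x\}.$$

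Note that $\tilde h_i\le0$ on $\mathscr C_i$. Consider linear functionals $L$ on the polynomials of degree at most two in $(x,s)$, applied entrywise to vectors and matrices. Let $\mathscr L_i(s',s'')$ contain those $L$ that are nonnegative on squares of affine functions, which is a linear matrix inequality of order $n+2$, and that satisfy

$$\begin{aligned}&L[\tilde h_i]\ge0,&&L[(s-s')(s''-s)]\ge0,\\ &L[(s-s')\,(x,s)]\in\mathscr C_i,\quad&&L[(s''-s)\,(x,s)]\in\mathscr C_i.\end{aligned}\tag{3}$$

Finally, put $\varphi(s)=1-s^{-\alpha}$ and $s_j=(1-j^2/N^2)^{-3/\alpha}$ for $j=0,\dots,N-1$. Let $\psi_j$ be the quadratic polynomial that matches φ and $\varphi'$ at $s_{j-1}$ and matches φ at $s_j$. With $M_i$ partitioned as in Theorem 1, define

$$\begin{aligned}V_N=\max\ &\sum_{i\in H}(\lambda_i-\tau_i)+\sum_{i\in E}\Big(\lambda_i+\sum_{j=1}^{N-1}L_{ij}[\psi_j(s)]\Big)\\
\text{s.t. }&M_i\succeq0\ \ \forall i,\qquad\sum_{i=1}^kM_i+\sum_{i\in E}\sum_{j=1}^{N-1}L_{ij}[\hat x\hat x^\top]\preceq\Omega\\
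&y_i=\langle A_i,Z_i\rangle+2b_i^\top z_i\ge0,\quad\tau_i\ge0,\quad\tau_iy_i^{\alpha/d_i}\ge\lambda_i^{1+\alpha/d_i}&&\forall i\in H\\
&\langle A_i,Z_i\rangle+2s_{N-1}b_i^\top z_i\ge s_{N-1}^2\lambda_i&&\forall i\in E\\
&L_{ij}\in\mathscr L_i(s_{j-1},s_j)&&\forall i\in E,\ \forall j.\end{aligned}\tag{4}$$

The power constraints bound $\lambda_i$ by a weighted geometric mean. They are convex, and second-order cone representable when α is rational [13, §6.2.3]. In that case (4) is an SDP.

**Theorem 2 (Semidefinite bounds)** *Suppose that $c_i=-1$ for all $i$ and that each $h_i$ is convex or centered.*

*(a) If $E=\emptyset$, then $B_\alpha(\mu,S)=V_N$ for every $\alpha>0$, and (4) does not depend on $N$.*

*(b) If $\alpha\ge1$, $0<\varepsilon\le1$ and $N\ge18\varepsilon^{-1/3}$, then*

$$B_\alpha(\mu,S)\le V_N\le(1+\varepsilon)B_\alpha(\mu,S).$$

Part (a) contains Theorem 1. In part (b) the error is relative, so the guarantee remains useful for rare events. The number $N$ is independent of the dimension, the region, the moments and α.

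The next theorem improves the dependence on the accuracy to polynomial in $\log(1/\varepsilon)$ and drops the assumption $0\in\Xi$.

**Theorem 3 (Polynomial-time computation)** *Let $\alpha=p/q$ with $p,q\in\mathbb N$, and let μ, $S$ and the data in (2) be rational, of total encoding length ℓ. Let $r$ be the number of nonconvex $h_i$. Then $B_\alpha(\mu,S)$ can be computed with absolute error at most $\varepsilon\in(0,1)$ in time*

$$\big(\ell+p+q+\log(1/\varepsilon)\big)^{O(r+1)}.$$

*If Ξ is known to be star-shaped about $0$, the exponent is $O(1)$ regardless of $r$.*

Thus the star-unimodal bound is computable in polynomial time for any intersection of ellipsoids, paraboloids and half-spaces, wherever the mode lies.

We say that $B_\alpha$ has an *exact semidefinite representation* if its hypograph $\{(\mu,S,\beta):\Omega\succeq0,\ \beta\le B_\alpha(\mu,S)\}$ is a projection of the solution set of a linear matrix inequality. Theorem 2(a) supplies one for rational α. Theorem 3 cannot be strengthened in this way.

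**Theorem 4 (No exact SDP)** *For every $\alpha>0$ there is a region $\Xi\subseteq\mathbb R^8$, defined by two convex quadratic inequalities and not containing the mode, for which $B_\alpha$ has no exact semidefinite representation.*

Some restriction on the nonconvex inequalities is also needed.

**Theorem 5 (Hardness)** *Let $\alpha\ge1$ be a fixed rational number, or let $\alpha=n$. For every $\eta\in(0,1)$ it is NP-hard to approximate $B_\alpha(\mu,S)$ within a factor $n^{1-\eta}$ over regions of the form (2). This holds even if $0\in\Xi$, $\mu=0$ and $S$ is a multiple of the identity.*

For the regions in Theorems 4 and 5, the Chebyshev bound is a tractable SDP by [20].

## 3 Choquet representations

Let ν be the distribution on $[0,1]$ with $\nu([0,t])=t^\alpha$. A distribution is α-unimodal exactly when it is the law of $tx$, where $t\sim\nu$ is independent of $x\sim\mathbb m$ for some mixture distribution $\mathbb m$ [7, Theorem 3.5]. It has moments $(\mu,S)$ exactly when $\int\hat x\hat x^\top\,\mathrm d\mathbb m=\Omega$. Moreover,

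$$\mathbb P(\xi\notin\Xi)=\int f\,\mathrm d\mathbb m,\qquad f(x)=\nu\{t:tx\notin\Xi\}.$$

The function $f$ takes values in $[0,1]$. Since Ξ is open, Fatou's lemma shows that $f$ is upper semicontinuous.

The first part of the next lemma is an argument from [18], and the second is classical duality [11].

**Lemma 1** *(a) $B_\alpha(\mu,S)$ is the supremum of $\int f\,\mathrm d\mathbb m$ over all nonnegative measures with $\int\hat x\hat x^\top\mathrm d\mathbb m\preceq\Omega$.*

*(b) If $\Omega\succ0$, then $B_\alpha(\mu,S)=\min_{Y\in\mathscr K}\langle Y,\Omega\rangle$, where*

$$\mathscr K=\{Y\in\mathbb S^{n+1}:\hat x^\top Y\hat x\ge f(x)\ \ \forall x\}.$$

*Proof* (a) Let $\mathbb m$ have moment matrix $M\preceq\Omega$, and let $0<\eta<1$. The matrix $\Omega-(1-\eta)M$ is positive semidefinite with a positive last diagonal entry. It is therefore the moment matrix of a multiple of a possibly degenerate normal distribution. Add this measure to $(1-\eta)\mathbb m$, use $f\ge0$, and let $\eta\to0$.

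(b) The supremum in (a) defines a finite, concave, positively homogeneous function $\beta(\Omega')$ of $\Omega'\succeq0$. It has a supergradient $Y$ at the interior point Ω. Homogeneity gives $\langle Y,\Omega\rangle=\beta(\Omega)$ and $\langle Y,\Omega'\rangle\ge\beta(\Omega')$ for all $\Omega'\succeq0$. Taking $\Omega'=\hat x\hat x^\top$ shows that $Y\in\mathscr K$. Conversely, each element of $\mathscr K$ gives an upper bound by integration. □

## 4 Semidefinite bounds

The main task is to turn each block of (4) into a measure. We start from a construction of Vandenberghe et al. [20].

**Lemma 2** *Let $h$ be a quadratic polynomial with quadratic part $x^\top Ax$. If $R\succeq0$ and $h(z)+\langle A,R\rangle\ge0$, then some finitely supported distribution on $\{h\ge0\}$ has mean $z$ and covariance $\preceq R$.*

*Proof* If $h(z)\ge0$, take the point mass at $z$. Otherwise write $R=\sum_lw_lw_l^\top$ and $a_l=w_l^\top Aw_l$. The sum $a$ of the positive $a_l$ is at least $|h(z)|$.

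If $a_l>0$, the polynomial $\theta\mapsto h(z+\theta w_l)$ has two roots with product $h(z)/a_l<0$. The distribution on these roots with mean zero has variance $|h(z)|/a_l$. Choose such an $l$ with probability $a_l/a$, then draw θ from this distribution. The vector $z+\theta w_l$ has mean $z$ and covariance $(|h(z)|/a)\sum_{a_l>0}w_lw_l^\top\preceq R$. □

The conic constraints in (3) multiply a linear inequality by a second-order cone inequality. Such products were used for trust-region problems by Sturm and Zhang [17] and by Burer and Anstreicher [5]. The following lemma is a counterpart of their exactness results for the exterior of a cone.

**Lemma 3** *Let $i\in E$ and $L\in\mathscr L_i(s',s'')$ with $L[1]=1$. There is a finitely supported random pair $(x,s)$ with $s\in[s',s'']$ and $\tilde h_i(x,s)\ge0$ such that*

$$\mathbb E[s]=L[s],\qquad\mathbb E[s^2]=L[s^2],\qquad\mathbb E[x]=L[x],\qquad\mathbb E[xx^\top]\preceq L[xx^\top].$$

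*Proof* Put $\sigma=L[s]$ and $v=L[(s-\sigma)^2]$. By (3), $0\le v\le(\sigma-s')(s''-\sigma)$. Define the affine map

$$z(s)=L[x]+(s-\sigma)\,L[(s-\sigma)x]/v,$$

omitting the last term if $v=0$. The residual $x-z(s)$ is $L$-orthogonal to $1$ and $s$. For $v=0$ this follows from the Cauchy–Schwarz inequality. Put

$$R=L[(x-z(s))(x-z(s))^\top]\succeq0,\qquad\rho=\langle A_i,R\rangle\ge0,\qquad e(s)=\tilde h_i(z(s),s).$$

Orthogonality gives

$$L[xx^\top]=L[z(s)z(s)^\top]+R,\qquad L[e(s)]+\rho=L[\tilde h_i]\ge0.\tag{5}$$

If $v=0$, set $s=\sigma$ and apply Lemma 2 to $\tilde h_i(\cdot,\sigma)$.

Suppose that $v>0$. For each $u$ in the nonempty interval $[v/(s''-\sigma),\,\sigma-s']$, the points $s_-=\sigma-u$ and $s_+=\sigma+v/u$ lie in $[s',s'']$. The distribution on these points with mean σ has variance $v$, so its expectation agrees with $L$ on quadratic polynomials in $s$. Denote its weights by $\pi_\pm>0$.

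At one endpoint of the range of $u$ we have $s_-=s'$, and then

$$\pi_+(s_+-s')\,(z(s_+),s_+)=L[(s-s')(x,s)]\in\mathscr C_i.$$

Hence $e(s_+)\le0$ there. At the other endpoint $s_+=s''$, and in the same way $e(s_-)\le0$. If $e(s_-)e(s_+)$ were negative for all $u$, each factor would have constant sign by continuity. Both would then be negative, a contradiction. We can therefore fix $u$ with $e(s_-)e(s_+)\ge0$.

If both values are nonnegative, put $\theta_\pm=0$. Otherwise both are nonpositive, (5) gives $\rho>0$, and we put $\theta_\pm=-e(s_\pm)/\rho$. In either case,

$$\theta_\pm\ge0,\qquad\pi_-\theta_-+\pi_+\theta_+\le1,\qquad e(s_\pm)+\theta_\pm\rho\ge0.$$

Conditionally on $s=s_\pm$, use Lemma 2 to draw $x$ from $\{\tilde h_i(\cdot,s_\pm)\ge0\}$ with mean $z(s_\pm)$ and covariance $\preceq\theta_\pm R$. The moment relations follow from (5). □

**Lemma 4** *Let α, ε and $N$ be as in Theorem 2(b). Then $\varphi\le\psi_j\le(1+\varepsilon)\varphi$ on $[s_{j-1},s_j]$, and $1\le(1+\varepsilon)\varphi$ on $[s_{N-1},\infty)$.*

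*Proof* Put $v_j=1-j^2/N^2$ and $\Delta=v_{j-1}-v_j=(2j-1)/N^2$. For $1\le j\le N-1$ we have $\Delta\le v_j$, so $\varrho=v_{j-1}/v_j\le2$. Since $\alpha\ge1$,

$$\frac{s_j-s_{j-1}}{s_{j-1}}=\varrho^{3/\alpha}-1\le\frac{\varrho^3-1}\alpha\le\frac{7(\varrho-1)}\alpha\le\frac{14\Delta}{\alpha v_{j-1}}.$$

On $[s_{j-1},s_j]$ we have $0<\varphi'''\le6\alpha^3v_{j-1}^3s_{j-1}^{-3}$. At $s=s_{j-1}+\theta(s_j-s_{j-1})$, the remainder formula for Hermite interpolation therefore gives

$$0\le\psi_j(s)-\varphi(s)\le(14\Delta)^3\theta^2(1-\theta)\le5488\,\theta j^3/N^6.$$

By concavity, $\varphi(s)\ge\theta\varphi(s_j)=\theta(1-v_j^3)\ge\theta j^2/N^2$. Thus $\psi_j-\varphi\le5488N^{-3}\varphi\le\varepsilon\varphi$.

For $s\ge s_{N-1}$ we have $1-\varphi(s)\le v_{N-1}^3\le8/N^3\le\varepsilon/2$, which gives the last claim. □

*Proof (of Theorem 2)* Define

$$g_i(x)=\begin{cases}\max\{0,\ x^\top A_ix+2b_i^\top x\}^{1/d_i}&\text{if }i\in H,\\ b_i^\top x+\|(A_i+b_ib_i^\top)^{1/2}x\|&\text{if }i\in E.\end{cases}$$

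For $s>0$ we have $h_i(x/s)\ge0$ if and only if $s\le g_i(x)$. For $i\in E$ this holds because $g_i(x)$ is the larger root of $\tilde h_i(x,\cdot)$ and the other root is nonpositive. Consequently,

$$f(x)=\varphi\big(\max\{1,g_1(x),\dots,g_k(x)\}\big).$$

We first show that $B_\alpha\le V_N$. Let $\mathbb m$ have moment matrix Ω. Partition $\{\max_ig_i\ge1\}$ into Borel sets $X_i$ on which $g_i$ attains the maximum.

For $i\in H$, put $M_i=\int_{X_i}\hat x\hat x^\top\mathrm d\mathbb m$ and $\tau_i=\int_{X_i}g_i^{-\alpha}\mathrm d\mathbb m$. Then $y_i=\int_{X_i}g_i^{d_i}\mathrm d\mathbb m$, and the power constraint follows from Jensen's inequality, as in [18].

For $i\in E$, let $M_i$ be the moment matrix of $\mathbb m$ on $X_i\cap\{g_i\ge s_{N-1}\}$. Let $L_{ij}[P]$ be the integral of $P(x,g_i(x))$ over $X_i\cap\{s_{j-1}\le g_i<s_j\}$. The conditions (3) hold because $(x,g_i(x))$ is a zero of $\tilde h_i$ and lies in the closed convex cone $\mathscr C_i$.

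The sets of integration are disjoint, so this solution is feasible. Since $\varphi\le\psi_j$ and $\varphi\le1$, its value is at least $\int f\,\mathrm d\mathbb m$.

Conversely, take a feasible solution of (4). A block $M_i$ with $\lambda_i=0$ contributes at most zero. If $L_{ij}[1]=0$, positivity gives $L_{ij}[s]=0$ and (3) gives $L_{ij}[s^2]=0$, so this block contributes zero. To each remaining block we assign a measure whose moment matrix is dominated by $M_i$ or $L_{ij}[\hat x\hat x^\top]$, respectively.

- For $i\in H$ we have $y_i>0$. Apply Lemma 2 to the mean and covariance encoded by $M_i/\lambda_i$. This gives a measure of mass $\lambda_i$ on $\{g_i^{d_i}\ge y_i/\lambda_i\}$. Its integral of $f$ is at least $\lambda_i-\lambda_i(\lambda_i/y_i)^{\alpha/d_i}\ge\lambda_i-\tau_i$.
- For $M_i$ with $i\in E$, Lemma 2 gives a measure of mass $\lambda_i$ on $\{g_i\ge s_{N-1}\}$. By Lemma 4, its integral of $f$ is at least $\lambda_i/(1+\varepsilon)$.
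- For $L_{ij}$, apply Lemma 3 to $L_{ij}/L_{ij}[1]$ and multiply the law of $x$ by $L_{ij}[1]$. Since $f(x)\ge\varphi(s)\ge\psi_j(s)/(1+\varepsilon)$, the integral of $f$ is at least $L_{ij}[\psi_j]/(1+\varepsilon)$.

The sum of these measures has moment matrix $\preceq\Omega$, so Lemma 1(a) gives $V_N\le(1+\varepsilon)B_\alpha$. If $E=\emptyset$, only the first case occurs. Lemma 4 is then not needed, and $V_N\le B_\alpha$. □

*Example 1 (Classical Gauss bound)* Let $\Xi=\{\xi^\top A\xi<1\}$ with $A\succeq0$, let $\mu=0$, and suppose that $y=\frac{\alpha+2}\alpha\langle A,S\rangle>0$. In (4) it is optimal to take $z_1=0$ and $Z_1=\frac{\alpha+2}\alpha S$. Hence

$$B_\alpha(0,S)=\max_{0\le\lambda\le1}\lambda\big(1-(\lambda/y)^{\alpha/2}\big)=\begin{cases}\big(\frac2{\alpha+2}\big)^{2/\alpha}\langle A,S\rangle&\text{if }y\le\big(\frac{\alpha+2}2\big)^{2/\alpha},\\ 1-y^{-\alpha/2}&\text{otherwise.}\end{cases}$$

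This is the formula of [16], and it reduces to (1) when $n=\alpha=1$.

## 5 Polynomial-time computation

As in Bertsimas and Popescu [3], we apply the ellipsoid method to the dual problem. We use two known results.

**(A)** Let $Q:\mathbb R^n\to\mathbb R^m$ have components of degree at most two, and let $P$ be a polynomial of degree $d$, all with integer coefficients. Whether $P(Q(x))=0$ has a real solution can be decided in $(dn)^{O(m)}$ operations on integers whose length is at most $(dn)^{O(m)}$ times the input length. This is due to Grigoriev and Pasechnik [8, Theorem 1.2 and Corollary 1.6], extending Barvinok [1].

**(B)** Suppose that a convex body is given by a membership oracle, a ball inside it, and a ball containing it. The minimum of a linear function over the body can be found to accuracy ε in oracle time polynomial in the length of these data and $\log(1/\varepsilon)$ [9, Section 4.3].

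Result (A) is useful here because, along any one ray, only $r+2$ of the $k$ inequalities matter.

**Lemma 5** *Membership of a rational matrix $Y$ in $\mathscr K$ can be decided in time $(\ell'+p+q)^{O(r+1)}$, where $\ell'$ is the length of $Y$ and the data. If Ξ is star-shaped about $0$, the exponent is $O(1)$.*

*Proof* Fix $x$. For convex $h_i$, the set $\{t\in[0,1]:h_i(tx)<0\}$ is an interval. A finite intersection of intervals equals the intersection of at most two of them. Hence $\{t\in[0,1]:tx\notin\Xi\}$ is the union of at most $r+2$ of the sets $\{t\in[0,1]:h_i(tx)\ge0\}$, each of which consists of at most two closed intervals.

Trimming overlaps, we see that $Y\notin\mathscr K$ if and only if, for some $0\le J\le2r+4$ and some indices $i_1,\dots,i_J$, the following system in $(x,t_1,\dots,t_{2J})$ is solvable:

$$\begin{gathered}0\le t_1\le\dots\le t_{2J}\le1,\qquad\hat x^\top Y\hat x<\sum_{j=1}^J(t_{2j}^\alpha-t_{2j-1}^\alpha),\\ h_{i_j}(tx)\ge0\quad\forall t\in[t_{2j-1},t_{2j}],\ \forall j.\end{gathered}\tag{6}$$

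We convert (6) into equations. By the copositivity criterion for matrices of order two, a polynomial $P(t)=at^2+2bt+c$ is nonnegative on $[t',t'']$ if and only if there are real $u,v,w$ with

$$P(t')=u^2,\qquad P(t'')=v^2,\qquad at't''+b(t'+t'')+c=w^2-uv.$$

Substitute $t_l=\theta_l^{2q}$, so that $t_l^\alpha=\theta_l^{2p}$. Express the weak inequalities with squared slack variables, and express the strict inequality, written as $D>0$, by $\zeta^2D=1$.

The sum of the squared residuals of these equations is a polynomial of degree $O(p+q)$ in $O(r+1)$ quantities: $\hat x^\top Y\hat x$, the terms $x^\top A_{i_j}x$ and $b_{i_j}^\top x$, and the auxiliary variables. Each quantity has degree at most two in the unknowns, so (A) applies. There are at most $(k+1)^{2r+4}$ systems to test.

If Ξ is star-shaped about $0$, then $\{t\in[0,1]:tx\notin\Xi\}$ is empty or of the form $[t_1,1]$. Thus $Y\notin\mathscr K$ if and only if $\hat x^\top Y\hat x<0$ is solvable or, for some $i$, the system

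$$0\le t_1\le1,\qquad h_i(t_1x)\ge0,\qquad\hat x^\top Y\hat x<1-t_1^\alpha$$

is solvable. The same conversion applies to these $k+1$ systems, with a constant number of quantities. □

*Proof (of Theorem 3)* Suppose first that $\Omega\succ0$. A minimizer $Y$ in Lemma 1(b) is positive semidefinite because $f\ge0$, and it satisfies $\langle Y,\Omega\rangle\le1$. Hence $\|Y\|_F\le\operatorname{Tr}Y\le\operatorname{Tr}\Omega^{-1}$. We may therefore minimize over the convex body

$$\mathscr K\cap\{Y:\|Y-2I\|_F\le\operatorname{Tr}\Omega^{-1}+2(n+1)\}.$$

It contains the unit ball about $2I$, since $Y\succeq I$ implies $\hat x^\top Y\hat x\ge1\ge f(x)$. The claim follows from (B) and Lemma 5.

If Ω is singular, let $x_0$ be the mean that it encodes, and let the columns of a rational matrix $R$ form a basis for the range of its covariance. Under every feasible mixture distribution, $x=x_0+Ru$, where $u$ has a known positive definite moment matrix. Apply the preceding argument to $u\mapsto f(x_0+Ru)$. The proofs of Lemmas 1 and 5 are unaffected by this affine substitution. □

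## 6 Limits of semidefinite and efficient bounds

### 6.1 A convex region without an exact SDP

We follow the strategy of Scheiderer [15]: a semidefinite representation forces suitable local limits of the valid inequalities to be sums of squares. We then construct quadratic majorants of $f$ that violate this condition.

**Lemma 6** *Suppose that $B_\alpha$ has an exact semidefinite representation. Then every $x^*$ in some dense open subset of $\mathbb R^n$ has the following property. Let $x_\varepsilon(v)$ be polynomial in $(\varepsilon,v)$ with $x_0(v)\equiv x^*$, and let $q_\varepsilon\ge f$ be quadratic polynomials. If $\varepsilon^{-12}(q_\varepsilon-f)(x_\varepsilon(v))$ converges to a polynomial $F(v)$ uniformly on the unit ball as $\varepsilon\downarrow0$, then $F$ is a sum of squares of polynomials.*

*Proof* Use $(\Omega,\beta)$ as coordinates on the hypograph. Its subset on which Ω has rank one is $T=\{(\hat x\hat x^\top,\beta):\beta\le f(x)\}$, so $T$ and $f$ are semialgebraic. The closed convex hull of $T$ is the closure of the hypograph, and closures preserve semidefinite representability (see [15]).

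By [15, Theorem 3.4], there are an affine real variety, a morphism from it whose real image contains $T$, and a finite-dimensional space of regular functions on it, such that every affine function nonnegative on $T$ pulls back to a sum of squares from that space. Compose with a semialgebraic section over the graph of $f$. We obtain a finite-dimensional space $U$ of semialgebraic functions on $\mathbb R^n$ such that, for every quadratic $q\ge f$, the function $q-f$ is a sum of at most $\dim U$ squares from $U$. All elements of $U$ are analytic on a common dense open set. Let $x^*$ belong to it.

For $g$ in a basis of $U$, regard $g(x_\varepsilon(\cdot))$ as an element of $L^2$ of the unit ball. It is analytic in ε, and its Taylor coefficients are polynomials in $v$. Keep a maximal subfamily whose Gram determinant is not identically zero. For small $\varepsilon>0$, this subfamily is a basis of $U_\varepsilon=\{g(x_\varepsilon(\cdot)):g\in U\}$.

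If its values at $\varepsilon=0$ are linearly dependent, replace a member involved in the dependence by the corresponding combination divided by ε. This preserves the span for $\varepsilon>0$ and the form of the expansions, and it lowers the order of vanishing of the Gram determinant by two. After finitely many steps, the values at $0$ are linearly independent polynomials.

Every bounded sequence of elements of $U_\varepsilon$, with $\varepsilon\to0$, therefore has a subsequence converging in $L^2$ to a polynomial. Apply this to the functions whose squares sum to $\varepsilon^{-12}(q_\varepsilon-f)(x_\varepsilon(\cdot))$. □

The quartic below is built on the point configuration of the Choi–Lam form [6]. Its separating functional is of the Cayley–Bacharach type used by Blekherman [4].

**Lemma 7** *For distinct $\omega_1,\omega_2,\omega_3>0$ there are $\gamma,c>0$ and a polynomial $Q$ of degree at most two such that*

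$$F(v)=\|v\|^2\sum_{i=1}^3\omega_i^2v_i^2-\gamma v_1v_2v_3+Q(v)$$

*satisfies $F\ge c(1+\|v\|^4)$ on $\mathbb R^3$ and is not a sum of squares.*

*Proof* Put $\omega_0=1+\omega_1+\omega_2+\omega_3$ and

$$F_0(v)=\Big(\omega_0-\sum_{i=1}^3\omega_iv_i^2\Big)^2+\sum_{1\le i<j\le3}(\omega_i-\omega_j)^2(v_iv_j-v_l)^2,$$

where $l$ is the remaining index. Expansion shows that $F_0$ has the stated form.

The last three squares vanish simultaneously only at $0$ and on the set Θ of the four sign vectors with $v_1v_2v_3=1$. The first square is positive at these five points. Thus $F_0>0$. Its quartic part is positive definite, so $F=F_0-\delta$ satisfies the lower bound for some small $\delta,c>0$.

Write $[v_i^d]P$ for the coefficient of $v_i^d$ in $P$, and define

$$\Lambda(P)=\frac14\sum_{v\in\Theta}P(v)+\sum_{i=1}^3\frac{[v_i^4]P}{\omega_i}-\frac{P(0)}{\omega_0}.$$

Every polynomial $g$ of degree at most two satisfies $g(0)=\frac14\sum_{v\in\Theta}g(v)-\sum_i[v_i^2]g$. The Cauchy–Schwarz inequality then gives $\Lambda(g^2)\ge0$. Direct evaluation shows that Λ vanishes on each of the four squares in $F_0$. Hence $\Lambda(F)=-\delta(1-1/\omega_0)<0$. □

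*Proof (of Theorem 4)* Write points of $\mathbb R^8$ as $(m_1,m_2,y_1,y_2,y_3)$ with $y_i\in\mathbb R^2$. For a small $\kappa\in(0,1]$ to be fixed below, put

$$a_1=\kappa\sum_{i=1}^3i\|y_i\|^2,\qquad a_2=\sum_{i=1}^3\|y_i\|^2,\qquad h_1=a_1-m_1+1,\qquad h_2=a_2+m_2-1.$$

Both inequalities are convex, and $h_1(0)>0$.

*Step 1: a formula for $f$.* Let $\chi(m,s)=2^\alpha\big(m+\sqrt{m^2+4s}\big)^{-\alpha}$ for $m>0$ and $m^2+4s>0$. This is $t^\alpha$ for the smallest positive root $t$ of $st^2+mt=1$. It satisfies $\chi_s<0$ and $\chi_{ss}>0$.

The segment from $0$ to $x^\circ=(4,2,0,0,0)$ enters Ξ at $t=1/4$ and leaves at $t=1/2$. On a small neighborhood $X$ of $x^\circ$, independent of κ, we therefore have

$$f=1-\chi(m_2,a_2)+\chi(m_1,-a_1).\tag{7}$$

Expansion in $s$ gives

$$\chi=m^{-\alpha}-\alpha m^{-\alpha-2}s+\tfrac{\alpha(\alpha+3)}2m^{-\alpha-4}s^2-\tfrac{\alpha(\alpha+4)(\alpha+5)}6m^{-\alpha-6}s^3+O(s^4).$$

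At $(1,0)$, the kernel of the differential $\mathrm d\chi_s$ is spanned by $(\alpha+3,-\alpha-2)$. The third derivative of χ in this direction equals $-\alpha(\alpha+1)(\alpha+2)\ne0$. Since $\chi(\lambda m,\lambda^2s)=\lambda^{-\alpha}\chi(m,s)$, the third derivative along $\ker\mathrm d\chi_s$ is nonzero at every $(m,0)$. Shrinking $X$, we may assume that it is nonzero at both arguments in (7).

*Step 2: a strict majorant on a subspace.* Let $x^*\in X$ have all $y_i^*\ne0$, and let $q^*$ be the second-order Taylor polynomial of $f$ at $x^*$. Choose a nonzero vector $e_i$ in the $i$th planar block orthogonal to $y_i^*$. Let $W$ be the orthogonal complement of $e_1,e_2,e_3$, and write

$$x=x^*+w+\sum_iv_ie_i,\qquad w\in W,\ v\in\mathbb R^3.$$

Then $a_j(x)=a_j(x^*+w)+\sigma_j(v)$, where $\sigma_j(v)=a_j(\sum_iv_ie_i)$ and $0\le\sigma_1\le3\kappa\sigma_2$. On $\{w=0\}$,

$$q^*=f(x^*)+|\chi_s(m_2^*,a_2^*)|\,\sigma_2+|\chi_s(m_1^*,-a_1^*)|\,\sigma_1.$$

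There is thus a constant $\bar\sigma$, independent of κ and $x^*$, such that $q^*>1\ge f$ when $w=0$ and $\sigma_2\ge\bar\sigma$.

Now let $w=0$ and $\sigma_2\le\bar\sigma$. For small κ we have $a_1\le1$, while $m_1\ge3$, so $h_1(x)<0$. Then $f$ is the minimum of $1$ and the right side of (7). Taylor's theorem and $\chi_{ss}>0$ give

$$q^*-f\ge c_0\sigma_2^2-C_0\sigma_1^2\ge(c_0-9\kappa^2C_0)\sigma_2^2,\tag{8}$$

with $c_0,C_0>0$ independent of κ and $x^*$. Fix κ so small that the last coefficient is positive. This fixes Ξ, and for every admissible $x^*$ we have

$$q^*>f\quad\text{on }\{w=0,\ v\ne0\}.\tag{9}$$

Suppose, for a contradiction, that $B_\alpha$ has an exact semidefinite representation. Fix an admissible $x^*$ to which Lemma 6 applies.

*Step 3: the local expansion.* By (7), near $x^*$,

$$q^*-f=K_2\sigma_2^2-K_1\sigma_1^2+l_1(w)\sigma_1+l_2(w)\sigma_2+C(w)+O\big(\|w\|^4+\|w\|^2\|v\|^2+\|v\|^6\big).\tag{10}$$

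Here $K_1,K_2>0$ are the values of $\chi_{ss}/2$ at the two arguments, and $C$ is a cubic form. The linear forms $l_1,l_2$ are the differentials on $W$ of $\chi_s(m_1,-a_1)$ and $\chi_s(m_2,a_2)$.

The forms $\mathrm dm_1,\mathrm dm_2,\mathrm da_1,\mathrm da_2$ are linearly independent on $W$ because all $y_i^*\ne0$. As $\chi_{ss}\ne0$, so are $\mathrm dm_1,\mathrm dm_2,l_1,l_2$. The quadratic parts of $a_1,a_2$ contribute only multiples of $l_1,l_2$ to $C$. Step 1 therefore shows that on $W_0=\{l_1=l_2=0\}$,

$$C=\gamma_1(\mathrm dm_1)^3+\gamma_2(\mathrm dm_2)^3,\qquad\gamma_1\gamma_2\ne0.$$

By (8), the diagonal form $\sqrt{K_2}\sigma_2-\sqrt{K_1}\sigma_1$ is positive definite. Rescale the $e_i$ so that it equals $\|v\|^2$. Then

$$K_2\sigma_2^2-K_1\sigma_1^2=\|v\|^2\sum_i\omega_i^2v_i^2,\qquad\omega_i^2=\frac{\sqrt{K_2}+i\kappa\sqrt{K_1}}{\sqrt{K_2}-i\kappa\sqrt{K_1}}\quad(i=1,2,3).$$

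The $\omega_i>0$ are distinct. Take $F$, γ and $Q$ from Lemma 7. The identity

$$v_1v_2v_3=\frac{(\sqrt3v_3+v_1+v_2)^3+(\sqrt3v_3-v_1-v_2)^3}{12\sqrt3}-\frac{v_3\|v\|^2}2$$

and the independence of $\mathrm dm_1,\mathrm dm_2,l_1,l_2$ provide linear maps $J:\mathbb R^3\to W_0$ and $G:\mathbb R^3\to W$ with

$$C(Jv)+l_1(Gv)\sigma_1(v)+l_2(Gv)\sigma_2(v)=-\gamma v_1v_2v_3.\tag{11}$$

Indeed, $J$ supplies the two cubes, and $G$ supplies the multiple of $\|v\|^2$.

*Step 4: global majorants.* Put $u=w-\varepsilon Jv-\varepsilon^3Gv$. For $M>0$ define the quadratic polynomial

$$q_\varepsilon=q^*+M\|u\|^2+\varepsilon^{12}Q(v/\varepsilon^3).$$

Let $D=\|u\|+\|v\|^2+\varepsilon^6$. For small $D$ we have $\|v\|\le D^{1/2}$, $\|\varepsilon Jv\|=O(D^{2/3})$ and $\|w-\varepsilon Jv\|=O(D)$. Thus both $C(w)-\varepsilon^3C(Jv)$ and the remainder in (10) are $O(D^{7/3})$. Using (11) and $l_j(Jv)=0$, we obtain

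$$q_\varepsilon-f=\varepsilon^{12}F(v/\varepsilon^3)+M\|u\|^2+l_1(u)\sigma_1+l_2(u)\sigma_2+O(D^{7/3}),\tag{12}$$

with a remainder independent of $M$.

The first term is at least $c(\varepsilon^{12}+\|v\|^4)$, and the mixed terms are $O(\|u\|\|v\|^2)$. For all large $M$, the explicit terms in (12) therefore sum to at least $cD^2/6$. Hence there is an open neighborhood $\mathscr N$ of $x^*$ on which $q_\varepsilon\ge f$ for all large $M$ and all small ε.

It remains to treat the complement of $\mathscr N$. Put $q_0=q^*+M\|w\|^2$. For large $M$ its quadratic part is positive definite, so outside a fixed ball $q_0-f$ exceeds a positive multiple of $1+\|x\|^2$.

On the closed ball minus $\mathscr N$, the functions $q_0-f$ are lower semicontinuous and non-decreasing in $M$. By (9), they are eventually positive at each point. Compactness gives one $M$ for which the minimum is positive. Fix this $M$. Then $q_0-f\ge\eta(1+\|x\|^2)$ outside $\mathscr N$ for some $\eta>0$. The coefficients of $q_\varepsilon$ tend to those of $q_0$, so $q_\varepsilon\ge f$ on all of $\mathbb R^8$ for small ε.

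Finally, take $x_\varepsilon(v)=x^*+\varepsilon^3\sum_iv_ie_i+\varepsilon^4Jv+\varepsilon^6Gv$. At these points $u=0$, and (12) gives

$$\varepsilon^{-12}(q_\varepsilon-f)(x_\varepsilon(v))=F(v)+O(\varepsilon^2)$$

uniformly on the unit ball. By Lemma 6, $F$ is a sum of squares, contrary to Lemma 7. □

### 6.2 Unrestricted quadratic regions

The Chebyshev problem records only whether a point violates some inequality. A radial distribution can collect probability from many inequalities, and this allows us to encode stable sets.

*Proof (of Theorem 5)* Take a graph on $\{1,\dots,d\}$, $d\ge2$, with stability number $s^*$. Let $n=d+1$, with coordinates $\xi_0,\dots,\xi_d$. Put $\delta=1/(4\alpha d)$ and $t_j=1-(2j-1)\delta$. The intervals $I_j=[t_j-\delta,t_j+\delta]$ have disjoint interiors and union $[1-\frac1{2\alpha},1]$. Define

$$h_j(\xi)=\delta^2-(\xi_0-t_j)^2-(\xi_j-\xi_0)^2-\sum_{l\text{ adjacent to }j}\xi_l^2,\qquad j=1,\dots,d.$$

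Set $\mu=0$ and $S=\frac{\alpha n}{\alpha+2}I$, so that $\Omega=\operatorname{diag}(nI,1)$.

If $h_j(\xi)\ge0$, then $\xi_0\in I_j$, and so $\xi_0\ge1/2$. In particular, $0\in\Xi$. Since $\delta\le1/8$, we also have $\xi_j/\xi_0>1/2$ and $\xi_l/\xi_0<1/2$ for every neighbor $l$ of $j$.

These ratios are constant along rays. The inequalities violated along a segment $[0,x]$ therefore index a stable set. Each is violated on a set of parameters $t$ of length at most $2\delta/x_0\le4\delta$. The density of ν is at most α, so $f(x)\le s^*/d$ for every $x$.

Conversely, let $x_0=1$, and let $(x_1,\dots,x_d)$ be the indicator vector of a maximum stable set. For $j$ in this set, $h_j(tx)\ge0$ throughout $I_j$. There the density of ν is at least $\alpha(1-\frac1{2\alpha})^\alpha\ge\alpha/2$. Hence $f(x)\ge s^*/(4d)$. The uniform distribution on $\{x,-x\}$ has moment matrix $\preceq\Omega$, so Lemma 1(a) gives

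$$\frac{s^*}{8d}\le B_\alpha(0,S)\le\frac{s^*}d.$$

For every $\eta>0$, approximating $s^*$ within a factor $d^{1-\eta}$ is NP-hard [21]. The constant factor is absorbed by decreasing η. □

## 7 Discussion and extensions

*Moment ambiguity:* The moments enter (4) only through Ω, which is affine in $(\mu,S)$. Treating them as decision variables therefore extends both parts of Theorem 2 to the worst case over any SDP-representable set of moments.

*Nearly worst-case distributions:* The proof of Theorem 2 is constructive. It converts an optimal solution of (4) into finitely many radial distributions, and Lemma 1(a) completes them to a member of $\mathscr P_\alpha(\mu,S)$ with an arbitrarily small further loss.

*An open case:* The region in Theorem 4 does not contain the mode. We have not determined whether an exact semidefinite representation exists for an ellipsoid that contains the mode but is centered elsewhere. For such regions we prove only Theorems 2(b) and 3. The algorithm of Theorem 3 is a complexity result, and (4) is the formulation intended for numerical use.

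## 8 Conclusion

For fixed rational α and for $\alpha=n$, the sharp Gauss bound is computable in polynomial time over all regions defined by convex quadratic inequalities, and over all quadratic regions that are star-shaped about the mode. When the region contains the mode, the SDP of [18] extends exactly to centered quadrics and, for $\alpha\ge1$, with any prescribed relative accuracy to convex quadrics. Unlike the Chebyshev bound, the Gauss bound can lack a semidefinite representation on a convex quadratic region that excludes the mode. For $\alpha\ge1$ it is also NP-hard to approximate on general quadratic regions.
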